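\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{Prop}{Proposition}
\newtheorem{Theo}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Ex}{\mathcal E}
\newcommand{\en}{\varepsilon_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\head}[1]{\bigskip\noindent{\it #1}\par\smallskip}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1:} }
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{Exact minimax classification for Gaussian processes with triangular covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two populations of curves are modelled by equivalent Gaussian processes with unknown means and unknown triangular covariance functions. For this problem Ba\'{\i}llo, Cuesta-Albertos and Cuevas gave a plug-in classifier with excess risk $O_P(n^{-1/6})$, or $O_P(n^{-1/10})$ when the curves start at zero. Under the same hypotheses, a classifier with no tuning parameters is shown here to reach $o(n^{-4/5})$ outside an explicit family of singular models.

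The minimax problem is also solved. With smoothness $s$ and $\en=n^{-s/(2s+1)}$, the local minimax rates at the singular models are $\en$, $\en^{3/2}$, $\en^2\log n$ and $\en^2$. The logarithm can be necessary even for balanced, separated populations. At all other models the minimax excess risk over Sobolev neighbourhoods is found with its exact constant. One classifier attains all these rates and constants.
\end{abstract}

\section{Introduction}

\head{The problem. Notation}

A random curve $X\in C[0,1]$ comes from one of two populations, indicated by a label $Y\in\{0,1\}$. The label must be predicted with the help of $n$ independent copies of $(X,Y)$, whose curves are fully observed. Let $p_i=\PP\{Y=i\}\in(0,1)$ and let $\mu_i$ be the law of $X$ given $Y=i$. A rule $g:C[0,1]\to\{0,1\}$ has error $L(g)=\PP\{g(X)\ne Y\}$ and excess risk $\Ex(g)=L(g)-L^*$, where $L^*$ is the Bayes error. For a rule built from the training sample, these quantities are conditional on that sample. We study how small $\Ex$ can be made when the $\mu_i$ are Gaussian, with unknown means $m_i$ and unknown {\it triangular} covariances $u_i(\min(t,t'))v_i(\max(t,t'))$.

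We write $\preceq$ for the order of symmetric matrices and $|x|_H^2=x^\top Hx$. For $s>0$ and $k=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is $\max_{j\le k}\|f^{(j)}\|_\infty$ plus the H\"older constant of order $s-k$ of $f^{(k)}$. Positive constants $c,C$ may change from line to line. Throughout,
$$\en=n^{-s/(2s+1)}.$$

\head{Earlier rates for functional plug-in rules}

Ba\'{\i}llo, Cuesta-Albertos and Cuevas (2010), cited below as BCC, estimate $m_i,u_i,v_i$ and two of their derivatives, and insert the estimates in the likelihood ratio. With Lipschitz second derivatives, their Theorems 3 and 4 give the rate $n^{-1/6}$ if $u_i(0)>0$. The corresponding rate is $n^{-1/10}$ if $u_i(0)=0$. In the notation used here this smoothness is $s=2$.

Faster rates follow when the posterior probability is seldom close to $1/2$; see Audibert and Tsybakov (2007) for such margin conditions. For Brownian motion with an unknown drift, Gadat, Gerchinovitz and Marteau (2020) found the minimax rates $\en$ without separation and $\en^2$ with separation, up to logarithms. Wang {\it et al.} (2021) treat Gaussian populations whose covariances share their eigenfunctions, which triangular covariances generally do not. Ella-Mintsa (2026) uses Malliavin calculus to bound the margin for time-homogeneous diffusions, and obtains $\en^2\log^4n$.

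The closest work is that of Meng and Rei\ss\ (2026). They consider the subfamily $dX=b_Y(t)X\,dt+dW$, $X(0)=0$, $p_0=1/2$. They prove the upper bound $\en^2\log^3n/\|b_1-b_0\|_{L^1}$ when $b_1\ge b_0$ and $(b_1-b_0)'+b_1^2-b_0^2$ satisfies a sign condition. Their method, which we also use, is the spectral analysis of the log-likelihood ratio as a Gaussian quadratic form. They point out that the linear margin condition may fail for unequal priors. They also give a discontinuous drift for which it fails by a logarithm.

\head{Three remaining questions}

\begin{itemize}
\item[(a)] {\it The whole family}: which rates are attainable when means, covariances and priors are all unknown, and no sign conditions are imposed?
\item[(b)] {\it Failure of the margin condition}: where does it occur, and does it slow down every classifier?
\item[(c)] {\it The constant}: what is the exact asymptotic minimax risk, and can it be reached without knowing the smoothness?
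\end{itemize}

\head{Aim and plan of the paper}

Section 2 describes the singular models, constructs the classifier and relates its excess risk to an estimation error. In Section 3, Theorems \ref{Tglobal} and \ref{Tlocal} answer (a) and (b). In particular, they remove both the logarithms and the sign conditions from the bound of Meng and Rei\ss, for any fixed separation. Theorem \ref{Texact} answers (c) at the nonsingular models, for integer $s$. Corollary \ref{Cor} states the outcome under the hypotheses of BCC. Section 4 gives examples, and the longer proofs are in the Appendix.

Unlike Gadat {\it et al.} and Meng and Rei\ss, we do not track how the constants in the uniform bounds depend on a vanishing separation. Discretely observed curves are not considered.

\section{A plug-in rule for the triangular family}

\subsection{The family and its optimal rule}

Let $m_i,u_i,v_i\in C^1[0,1]$ with $v_i>0$, normalized by $v_i(0)=1$. As in Theorem 2 of BCC, the function $q=u_i'v_i-u_iv_i'$ is positive and does not depend on $i$. Also as there, we have either a {\it random start}, $u_0(0),u_1(0)>0$, or a {\it fixed start}, $u_i(0)=m_i(0)=0$ for $i=0,1$. A comparison of covariances shows that $\mu_i$ is the law of
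\begin{equation}\label{rep}
X(t)=m_i(t)+v_i(t)\Big\{u_i(0)^{1/2}\xi_0+\int_0^t\frac{\sqrt q}{v_i}\,dW\Big\},
\end{equation}
where $W$ is a Brownian motion and $\xi_0$ is an independent $N(0,1)$ variable. Thus
$$
dX=\theta_i^\top Z\,dt+\sqrt q\,dW,\qquad Z=(1,X)^\top,\quad \theta_i=(a_i,b_i)^\top,
$$
with $b_i=v_i'/v_i$ and $a_i=m_i'-b_im_i$. Every choice of continuous $a_i,b_i$ and $q>0$ arises in this way.

A {\it model} is a triple $P=(\tau,q,\theta)$, where $\theta=(a_0,b_0,a_1,b_1)^\top$. The vector $\tau$ consists of $p_0$ and, for a random start, of the $m_i(0)$ and $u_i(0)$. Within any set of models the kind of start is the same, and the distance is $|\tau-\tilde\tau|+\|q-\tilde q\|_\infty+\|\theta-\tilde\theta\|_\infty$. A set of models is {\it bounded} if $\tau,q,\theta,1/q,1/p_i$ and, for a random start, $1/u_i(0)$ are bounded on it.

By Girsanov's formula (Liptser and Shiryaev, 2001, Ch.~7), $\mu_0$ and $\mu_1$ are equivalent. The Bayes rule is $g_P=\I_{\{\Lambda_P>0\}}$, where
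\begin{equation}\label{Lam}
\Lambda_P=\log\frac{p_1\,d\mu_1}{p_0\,d\mu_0}
=\mathcal L_\tau+\int_0^1\frac{(\theta_1-\theta_0)^\top Z}{q}\,dX
-\int_0^1\frac{(\theta_1^\top Z)^2-(\theta_0^\top Z)^2}{2q}\,dt .
\end{equation}
Here $\mathcal L_\tau$, the log-odds given $X(0)$, is a polynomial of degree at most two in $X(0)$. For every rule $g$,
\begin{equation}\label{exc}
\Ex_P(g)=p_0\int|e^{\Lambda_P}-1|\,\I_{\{g\ne g_P\}}\,d\mu_0 .
\end{equation}

\subsection{Regular and singular models}

We call $P$ {\it singular} if, almost surely,
\begin{equation}\label{sing}
\Lambda_P=c_0(X(0)-x_0)^2+c_1(X(1)-x_1)^2
\end{equation}
for some real $c_0,c_1,x_0,x_1$, with $c_0=0$ for a fixed start. Otherwise $P$ is {\it regular}. A singular model is
\begin{itemize}
\item {\it null} if $c_0=c_1=0$, that is, if $\mu_0=\mu_1$ and $p_0=1/2$;
\item {\it parabolic} if exactly one of $c_0,c_1$ vanishes;
\item {\it hyperbolic} if $c_0c_1<0$, and {\it elliptic} if $c_0c_1>0$.
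\end{itemize}
We call $P$ {\it two-sided} if $\Lambda_P$ takes both signs with positive probability, so that no constant rule is optimal. When $p_0=1/2$ this just means $\mu_0\ne\mu_1$.

Unless stated otherwise, functionals of the new curve $X$ are considered under $\mu_0$, through (\ref{rep}). All models then live on one Gaussian space. Let $\mathcal P_k$ be the sum of its Wiener chaoses of order at most $k$, and let $\nabla$ be the Malliavin derivative. We use three standard facts (Janson, 1997, Chs.~5 and 6). The $L^p$ norms, $1\le p<\infty$, are equivalent on $\mathcal P_k$. If $Q\in\mathcal P_2$ and $\|Q\|_2$ is below an absolute constant, then $\E e^{|Q|}\le2$. Finally, each $Q\in\mathcal P_2$ can be written as
\begin{equation}\label{diag}
Q=\E Q+\sum_{1\le j\le\infty}\{\lambda_j(\xi_j^2-1)+l_j\xi_j\},\qquad|\lambda_1|\ge|\lambda_2|\ge\cdots,\quad\lambda_\infty=0,
\end{equation}
with independent standard normal $\xi_j$. The $\lambda_j$ are the eigenvalues of its second-order kernel. Note that $\Lambda_P\in\mathcal P_2$.

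\begin{Prop}\label{Pstruct}
Let $Q=\Lambda_P$, $\beta=b_1-b_0$,
$$\phi(t)=\frac{\beta v_0^2}{q}(t)-\int_t^1\frac{\beta^2v_0^2}{q},\qquad\Delta=\max\phi-\min\phi .$$
\begin{enumerate}[{\bf a)}]
\item If $\Delta>0$ and $\phi$ varies by at most $\Delta/(4k)$ on intervals of length at most $\delta$, then $|\lambda_k|\ge c\,\delta\Delta/k$. For a fixed start, $|\lambda_2|\le C\Delta$. The constants are uniform on bounded sets of models.
\item If $P$ is regular, then $N=Q^2+|\nabla Q|^2$ has negative moments of all orders.
\end{enumerate}
\end{Prop}

\pf{Proof}
Put $\tilde X=(X-m_0)/v_0$, so that $d\tilde X=f\,dW$ with $f=\sqrt q/v_0$. Under $\mu_0$,
$$Q=\mathcal L_\tau+\int\frac{(\theta_1-\theta_0)^\top Z}{\sqrt q}\,dW-\int\frac{((\theta_1-\theta_0)^\top Z)^2}{2q}\,dt .$$
Modulo $\mathcal P_1$ we have $\tilde X(t)^2\equiv\tilde X(0)^2+2\int_0^t\tilde X\,d\tilde X$. Hence, by Fubini's theorem,
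\begin{equation}\label{modP1}
Q\equiv\mbox{const}\cdot\tilde X(0)^2+\int_0^1\phi\,\tilde X\,d\tilde X .
\end{equation}

{\bf a)} On $L^2[0,1]$ the kernel of $Q$ is $\frac12f(t)f(t')\phi(\max(t,t'))$. For a fixed start this is the whole kernel. It is within $C\Delta$ of a kernel of rank at most one, so $|\lambda_2|\le C\Delta$.

If $F(0)=0$, the quadratic form of this kernel at $F'/f$ equals $\frac12\int\phi\,d(F^2)$. Choose $t_0<\dots<t_k$ such that the increments $\phi(t_j)-\phi(t_{j-1})$ all equal $\Delta/k$, or all equal $-\Delta/k$. Then $t_j-t_{j-1}>2\delta$. Let $F_j$ be the trapezoid of height one on $[t_{j-1},t_j]$ with ramps of length $\delta$. The numbers $\int\phi\,d(F_j^2)$ have a common sign and modulus at least $\Delta/(2k)$. Moreover, $F_jF_{j'}=0$ for $j\ne j'$ and $\int(F_j'/f)^2\le C/\delta$. The min-max principle gives the bound on $|\lambda_k|$.

{\bf b)} If $\Delta>0$, all $\lambda_k$ with $k<\infty$ are nonzero by a). Then $N\ge\sum_{j\le k}(2\lambda_j\xi_j+l_j)^2$ has negative moments of every order below $k/2$, for each $k$.

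If $\Delta=0$, then (\ref{modP1}) gives $Q\equiv c_0X(0)^2+c_1X(1)^2$. Completing squares, we get $Q=\sum_jc_j(X(j)-x_j)^2+l\xi+\kappa$, where $\xi$ is standard normal and independent of those $X(j)$ with $c_j\ne0$. Regularity gives $(l,\kappa)\ne(0,0)$. If $l\ne0$, then $N\ge l^2$. If $l=0$, then $|\nabla Q|^2\ge c|Q-\kappa|$, because the $X(j)$ involved have a nonsingular covariance matrix. In both cases $N$ is bounded away from zero.
\fin

\subsection{The classifier}

The function $q$ is the derivative of the quadratic variation of any training curve, so it is known almost surely. Let $\hat\tau$ consist of the empirical class frequency and the empirical means and variances of $X(0)$. It remains to estimate $\theta$.

Put $\ell=\lceil\log n\rceil$ and $\varrho=1+1/\ell$. The last $\lfloor n/\ell\rfloor$ observations form the second subsample, and the others form the first. If a class has fewer than six curves in either subsample, we take $\hat g_n=0$.

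\head{Unbiased increments}

Summing over the curves of class $i$ in the first subsample, define
$$dA_i(t)=\Big(\sum_kZ_k(t)Z_k(t)^\top\Big)^{-1}\sum_kZ_k(t)\,dX_k(t),\qquad t>0.$$
Stack these in the $\mathbb R^4$-valued increment $dA$. Define $d\tilde A$ in the same way from the second subsample.

\head{A random space of small dimension}

For $0\le k<2\ell^2$, call $(\varrho^{-k-1},\varrho^{-k}]$ a {\it cell} and $\mathbb N\cap[\varrho^k,\varrho^{k+1})$ a {\it block}. Since $\varrho^{2\ell^2}>n$, the cells cover $[1/n,1]$ and the blocks cover $\{1,\dots,n\}$. On a cell $I$, let $\omega_j=2\pi j/|I|$, and let $e_{j1},e_{j2}$ be the functions $(2/|I|)^{1/2}\cos\omega_jt$ and $(2/|I|)^{1/2}\sin\omega_jt$. For a block $J$ write
$$\Pi_J(dA)=\sum_{j\in J}\sum_{\iota=1,2}e_{j\iota}\int_Ie_{j\iota}\,dA .$$
Let $\mathbb V_I\subset L^2(I)$ be spanned by the monomials $t^k$, the functions $\Pi_J(t^kdt)$ and the four coordinates of $\Pi_J(dA)$, for $0\le k\le\ell$ and all blocks $J$. Its dimension is $O(\ell^3)$.

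\head{The estimator and the rule}

With an orthonormal basis $(f_\nu)$ of $\mathbb V_I$, set
$$\hat\theta=\sum_\nu f_\nu\int_If_\nu\,d\tilde A\quad\mbox{on }I,$$
and set $\hat\theta=0$ outside the cells. The classifier $\hat g_n$ is $\I_{\{\hat\Lambda>0\}}$, where $\hat\Lambda$ is (\ref{Lam}) evaluated at $(\hat\tau,q,\hat\theta)$. All the stochastic integrals have pathwise versions that do not depend on the model (Karandikar, 1995).

The ingredients are classical. The increments are those of Aalen's (1980) least squares estimator. Blockwise filtering goes back to Efromovich and Pinsker (1984). The polynomial boundary correction follows Eubank and Speckman (1990), and the last step is linear aggregation as in Nemirovski (2000).

Let $w(t)=1$ for a random start and $w(t)=t$ for a fixed start. Put
$$D=\diag(1,\sqrt w,1,\sqrt w),\qquad\|h\|_*^2=\int_0^1|Dh|^2dt,$$
and let $\mathbb H$ be the corresponding Hilbert space. A {\it test function} is a continuous $f:[0,1]\to\mathbb R^4$ that vanishes near $0$. Below, $\theta^{(s)}$ is a weak derivative on $(0,1)$.

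\begin{Prop}\label{Pest}
Let $P$ range over a bounded set. Assume that $\|\theta\|_{C^s}$ is bounded on it, or that $s$ is an integer and $\int_0^1t^s|\theta^{(s)}|^2dt$ is bounded on it. There are events $\Omega_n$ with $\PP(\Omega_n^c)=O(1/n)$ such that, writing $\E'F=\E(F\I_{\Omega_n})$,
$$\E'|\hat\tau-\tau|^4=O(n^{-2}),\qquad\E'\|\hat\theta-\theta\|_*^4=O(\en^4),\qquad\E'\Big(\int f^\top(\hat\theta-\theta)\Big)^2=o(\en^2),$$
uniformly in $P$, for each test function $f$.
\end{Prop}

\subsection{From estimation error to excess risk}

Let $\tilde g$ be the rule obtained from (\ref{Lam}) with $(\tilde\tau,q,\theta+h)$ in place of the true $(\tau,q,\theta)$, where $h$ is bounded and measurable. Put $d=|\tilde\tau-\tau|+\|h\|_*$.

\begin{Prop}\label{Pbounds}
Let $\mathcal K$ be a compact set of models. For all $P$ in a neighbourhood of $\mathcal K$ and all $\tilde\tau,h$,
$$\Ex_P(\tilde g)\le C\times\left\{\begin{array}{ll}
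d&\mbox{in all cases},\\
d^{3/2}&\mbox{if $\mathcal K$ contains no null model},\\
d^2\log(2+1/d)&\mbox{if all models in $\mathcal K$ are two-sided},\\
d^2&\mbox{if all models in $\mathcal K$ are elliptic}.
\end{array}\right.$$
The bound $Cd^2$ also holds for $P\in\mathcal K$ if the start is fixed, all models in $\mathcal K$ are two-sided, and $\theta,q$ are bounded on $\mathcal K$ in some H\"older norm.
\end{Prop}

At a regular model there is a second-order expansion. Its weight is a moment matrix of the curves lying on the decision boundary. Put $\zeta=(-1,-X,1,X)^\top$.

\begin{Prop}\label{Pexp}
Let $P^\circ$ be regular.
\begin{enumerate}[{\bf a)}]
\item The following limit, computed at $P^\circ$, exists:
\begin{equation}\label{B}
B(t)=\lim_{y\downarrow0}\frac{p_0}{4y\,q(t)}\int_{\{|\Lambda_{P^\circ}|\le y\}}\zeta(t)\zeta(t)^\top d\mu_0 .
\end{equation}
It is continuous and $0\preceq B\preceq CD^2$. If $P^\circ$ is two-sided, then $\min_tB_{33}(t)>0$. Otherwise $B=0$.
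\item Put $\|h\|_B^2=\int_0^1h^\top Bh\,dt$ and let $\alpha>0$. There is a compact operator $\mathcal T$ from $\mathbb H$ to a Hilbert space such that
$$\big|\Ex_P(\tilde g)-\|h\|_B^2\big|\le o(1)\,d^2+Cd\,(\|\mathcal Th\|+|\tilde\tau-\tau|)+C/n$$
as $n\to\infty$, uniformly over $d\le n^{-\alpha}$ and over $P$ within distance $n^{-\alpha}$ of $P^\circ$.
\end{enumerate}
\end{Prop}

The operator $\mathcal T$ is a norm limit of operators of finite rank, and test functions are dense in $\mathbb H$. Consequently,
\begin{equation}\label{weak}
\|h_n\|_*=O(\en)\ \mbox{ and }\ {\textstyle\int} f^\top h_n=o(\en)\mbox{ for all test functions}\quad\Longrightarrow\quad\|\mathcal Th_n\|=o(\en).
\end{equation}
The same implication holds in mean square for random $h_n$.

From now on fix $0<\alpha<s/(4s+2)$. Under the assumptions of Proposition \ref{Pest}, the error $d$ of $(\hat\tau,\hat\theta)$ exceeds $n^{-\alpha}$ with probability $O(n^{4\alpha}\en^4+1/n)=o(\en^2)$. Hence, uniformly within distance $n^{-\alpha}$ of a regular $P^\circ$,
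\begin{equation}\label{main}
\E\,\Ex_P(\hat g_n)\le\E'\|\hat\theta-\theta\|_B^2+o(\en^2).
\end{equation}

\section{Minimax optimality of the plug-in rule}

\subsection{The rates}

\begin{Theo}\label{Tglobal}
Let $s>0$ and let $\mathcal K$ be a compact set of models on which $\|\theta\|_{C^s}$ is bounded. Then $\sup_{P\in\mathcal K}\E\,\Ex_P(\hat g_n)$ is
\begin{enumerate}[{\bf a)}]
\item $O(\en)$ in all cases;
\item $O(\en^{3/2})$ if $\mathcal K$ contains no null model;
\item $O(\en^2\log n)$ if all models in $\mathcal K$ are two-sided;
\item $O(\en^2)$ if, in addition to c), the start is fixed and $q$ is bounded on $\mathcal K$ in some H\"older norm.
\end{enumerate}
\end{Theo}

\pf{Proof} Combine Propositions \ref{Pest} and \ref{Pbounds}. For c), use $d^2\log(2+1/d)\le Cd^2\log n+C/n$. \fin

The next result shows that none of these bounds can be improved. Infima are taken over all rules $g_n$ built from the training sample.

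\begin{Theo}\label{Tlocal}
Let $s,R>0$ and let $P^\circ$ be a model with $\|\theta^\circ\|_{C^s}<\infty$. Let $\mathcal U_n$ be the set of models within distance $n^{-\alpha}$ of $P^\circ$ for which $\|\theta-\theta^\circ\|_{C^s}\le R$. Then
$$\inf_{g_n}\sup_{P\in\mathcal U_n}\E\,\Ex_P(g_n)\asymp\sup_{P\in\mathcal U_n}\E\,\Ex_P(\hat g_n)\asymp r_n,$$
where
$$r_n=\left\{\begin{array}{ll}
\en&\mbox{if $P^\circ$ is null},\\
\en^{3/2}&\mbox{if $P^\circ$ is parabolic},\\
\en^2\log n&\mbox{if $P^\circ$ is hyperbolic},\\
\en^2&\mbox{if $P^\circ$ is elliptic, or regular and two-sided}.
\end{array}\right.$$
The lower bounds hold even if only the mean function $m_1$ is unknown. At the remaining regular models both risks are $o(\en^2)$.
\end{Theo}

Thus the fixed start, which has the slower rate in BCC, is the more favourable case, because it admits no hyperbolic models.

\subsection{The exact constant}

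Let $s\ge1$ be an integer and let $P^\circ$ be regular. At $P^\circ$ define, for $t>0$,
$$M_i(t)=\int Z(t)Z(t)^\top d\mu_i,\qquad\Sigma=q\,\diag(M_0^{-1}/p_0,\,M_1^{-1}/p_1).$$
The Fisher information of one observation in the direction $h$ is $\int h^\top\Sigma^{-1}h\,dt$. By (\ref{rep}), the variance of $X(t)$ is of exact order $w(t)$ and $m_i^2\le Cw$. Hence $D\Sigma D$ is bounded.

Let $G$ be any continuous symmetric $4\times4$ matrix function on $[0,1]$ with $G\succeq cD^2$. The choice $G=\Id$ will give ordinary Sobolev balls, and $G=\Sigma^{-1}$ will give balls weighted by the information. With $B,\Sigma,G$ evaluated at $t>0$, and for $x>0$, put
\begin{equation}\label{psi}
\psi(t,x)=\min\big\{\tr(BF\Sigma F^\top):\ F\in\mathbb R^{4\times4},\ (\Id-F)^\top B(\Id-F)\preceq x^{2s}G\big\}.
\end{equation}
Finally, let
$$\Psi=\frac1\pi\int_0^1\!\!\int_0^\infty\psi(t,x)\,dx\,dt,\qquad C^*=(2s+1)R^{\frac2{2s+1}}\Big(\frac{\Psi}{2s}\Big)^{\frac{2s}{2s+1}}.$$

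\begin{Theo}\label{Texact}
Let $P^\circ$ be regular with $\int_0^1t^s|\theta^{\circ(s)}|^2dt<\infty$, and let $R\ge0$. Let $\mathcal W_n$ be the set of models within distance $n^{-\alpha}$ of $P^\circ$ for which $\int_0^1|(\theta-\theta^\circ)^{(s)}|_G^2\,dt\le R^2$. Then
$$\lim_{n\to\infty}\en^{-2}\inf_{g_n}\sup_{P\in\mathcal W_n}\E\,\Ex_P(g_n)=\lim_{n\to\infty}\en^{-2}\sup_{P\in\mathcal W_n}\E\,\Ex_P(\hat g_n)=C^*.$$
The constant is finite, and it is positive exactly when $R>0$ and $P^\circ$ is two-sided. If $G=\Sigma^{-1}$ and $\nu_k(t)$ are the eigenvalues of $B(t)\Sigma(t)$, then
\begin{equation}\label{closed}
C^*=\{(2s+1)R^2\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)}\int_0^1\sum_k\nu_k(t)^{1+\frac1{2s}}\,dt\Big\}^{\frac{2s}{2s+1}} .
\end{equation}
\end{Theo}

Formula (\ref{closed}) is a matrix version, for the classification loss, of the constant of Pinsker (1980). The rule $\hat g_n$ does not depend on $s$, $R$, $G$, $\alpha$ or $P^\circ$.

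\subsection{The original hypotheses}

Theorems 3 and 4 of BCC assume that $m_i$, $u_i$, $u_i(0)v_i$ and $u_iv_i$ have Lipschitz derivatives of order $s=2$. Their Proposition 3 takes $s=3$.

\begin{Coro}\label{Cor}
Let a fixed model $P$ satisfy these assumptions for an integer $s\ge2$. Then $\E\,\Ex_P(\hat g_n)=o(\en^2)$ if $P$ is regular, and $\E\,\Ex_P(\hat g_n)=O(r_n)$ if $P$ is singular. In all cases the $L^2(\mu_0+\mu_1)$ norm of $\hat\Lambda-\Lambda_P$ is $O_P(\en)$.
\end{Coro}

\pf{Proof}
For a random start, $\theta^{(s)}$ is bounded. For a fixed start, let $f$ be $u_i$ or $u_iv_i$. Then $f(t)/t=\int_0^1f'(tx)\,dx$ has bounded derivatives up to order $s$. By Leibniz's rule its derivative of order $s+1$ is $O(1/t)$. Since $u_i(t)/t\ge c$, the same is true of $v_i$, and so $|\theta^{(s)}(t)|\le C/t$. In both cases $\int t^s|\theta^{(s)}|^2<\infty$.

Now apply Theorem \ref{Texact} with $R=0$ if $P$ is regular, and Propositions \ref{Pest} and \ref{Pbounds} if it is singular. The last assertion follows from Proposition \ref{Pest}, from (\ref{U}) below, and from the symmetry between the labels.
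\fin

For $s=2$, the rates $n^{-1/6}$ and $n^{-1/10}$ therefore become $o(n^{-4/5})$ at every regular model. At a null model every rule is optimal. So no fixed model has a rate worse than $n^{-3/5}$.

\section{Examples}

\head{Two Brownian motions}

Take a fixed start, $q=1$, $b_0=b_1=0$, $m_0(t)=\gamma t$ with $\gamma>0$, $m_1=0$ and $p_0=1/2$. This model is regular, and its decision boundary is $X(1)=\gamma/2$. On the boundary, $X(t)$ has mean $\gamma t/2$ and variance $t(1-t)$. The density of $\Lambda_P$ at zero is $\varphi(\gamma/2)/\gamma$, where $\varphi$ is the standard normal density. Centering $X(t)$ at $\gamma t/2$, one finds that the eigenvalues contributing to (\ref{closed}) are
$$\nu_1(t)=\frac{\varphi(\gamma/2)}{\gamma}\Big(1+\frac{\gamma^2t}4\Big),\qquad\nu_2(t)=\frac{\varphi(\gamma/2)}{\gamma}(1-t).$$

\head{Two Ornstein-Uhlenbeck processes with opposite drifts}

Take $q=1$, $m_0=m_1=0$ and $b_1=-b_0=b$, a positive constant. It\^o's formula gives $\Lambda_P=\mathcal L_\tau+b(X(1)^2-X(0)^2-1)$.

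With a fixed start and $p_1/p_0=e^b$ we get $\Lambda_P=bX(1)^2$. The model is parabolic, and for $s=2$ the local minimax rate is $n^{-3/5}$.

With $p_0=1/2$, $u_0(0)=e^{2b}$ and $u_1(0)=1$ we get
$$\Lambda_P=bX(1)^2-\{b+(1-e^{-2b})/2\}X(0)^2 .$$
This model is hyperbolic. Its populations are balanced and distinct, and its coefficients are constant. Nevertheless, for $s=2$, no classifier has a rate better than $n^{-4/5}\log n$ uniformly over $\mathcal U_n$.

\section{Appendix}

\noindent{\bf A.1 Quadratic polynomials in Gaussian variables}

\begin{Lemm}\label{Ltilt}
Let $Q,U\in\mathcal P_2$, with $\|U\|_2$ below a small absolute constant. The law of $Q$ under the tilted measure $e^Ud\PP/\E e^U$ is the law under $\PP$ of some $Q'\in\mathcal P_2$ such that
$$\|Q'-Q\|_2\le C\|U\|_2\|Q\|_2,\qquad\tfrac12|\lambda_j(Q)|\le|\lambda_j(Q')|\le2|\lambda_j(Q)|.$$
\end{Lemm}

\pf{Proof}
Take a complete system of Gaussian coordinates $\xi_j$ that diagonalizes $U$, with coefficients $\lambda_j',l_j'$. After tilting, the $\xi_j$ are independent normal variables with variances $\varsigma_j^2=(1-2\lambda_j')^{-1}$ and means $z_j=l_j'\varsigma_j^2$. We have $\sum_j\{z_j^2+(\varsigma_j-1)^2\}\le C\|U\|_2^2$.

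Let $Q'$ result from replacing $\xi_j$ by $z_j+\varsigma_j\xi_j$ in $Q$. If $Q$ has kernel $H$ and linear part $l$, then $Q'$ has kernel $\varsigma H\varsigma$ and linear part $\varsigma(l+2Hz)$. Its mean is $\E Q+l^\top z+z^\top Hz+\sum_jH_{jj}(\varsigma_j^2-1)$. The first claim follows by Cauchy-Schwarz, and the second from $1/2\le\varsigma_j^2\le2$.
\fin

\begin{Lemm}\label{Lball}
Let $Q$ be as in (\ref{diag}) and let $y>0$.
\begin{enumerate}[{\bf a)}]
\item $\PP\{|Q|\le y\}\le C(y/\|Q\|_2)^{1/2}$.
\item If $\lambda_1\lambda_2>0$, then $\PP\{|Q|\le y\}\le Cy(\lambda_1\lambda_2)^{-1/2}$.
\item Suppose that $\|Q\|_2\le1/\kappa$, $\PP\{Q>\kappa\}\ge\kappa$ and $\PP\{Q<-\kappa\}\ge\kappa$. Then, with $C$ depending only on $\kappa>0$,
$$\PP\{|Q|\le y\}\le C\,\Gamma(y),\qquad\Gamma(y)=y\Big\{1+|\lambda_2|\log\Big(2+\frac1{y+|\lambda_3|}\Big)\Big\}.$$
\end{enumerate}
\end{Lemm}

\pf{Proof}
Part a) is the dimension-free inequality of Carbery and Wright (2001) for degree two. For b), condition on all coordinates but $\xi_1,\xi_2$. The event is then an elliptic ring of area at most $2\pi y(\lambda_1\lambda_2)^{-1/2}$.

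For c), write $Q=f(\xi_1)+S$, where $S$ is the sum over $j\ge2$, and let $\sigma=\|S\|_2$. The characteristic function of the $j$-th term has modulus
$$(1+4\lambda_j^2t^2)^{-1/4}\exp\{-l_j^2t^2/(2+8\lambda_j^2t^2)\}.$$
Both factors are nonincreasing in $t>0$. For $|\lambda_2|t\le1$ we get $|\E e^{itQ}|\le e^{-c\sigma^2t^2}$. For larger $t$, keep the first factor for $j=1,2,3$, and bound all other factors by their values at $1/|\lambda_2|$. This gives
$$|\E e^{itQ}|\le Ce^{-c\sigma^2/\lambda_2^2}\,(|\lambda_2|t)^{-1}(1+|\lambda_3|t)^{-1/2}.$$
Esseen's inequality (Petrov, 1995, Ch.~1) states that $\PP\{|Q|\le y\}\le Cy\int_0^{1/y}|\E e^{itQ}|\,dt$. Since $e^{-c\sigma^2/\lambda_2^2}\le C\lambda_2^2/\sigma^2$, it yields
\begin{equation}\label{ess}
\PP\{|Q|\le y\}\le C\sigma^{-2}\Gamma(y).
\end{equation}
This computation uses only an upper bound on $\|Q\|_2$, and it remains valid if merely $|\lambda_1|\ge|\lambda_2|/2$. It proves c) unless $\sigma$ is below a constant of our choice.

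Suppose then that $\sigma$ is small, and assume, as we may, that $y\le\kappa/8$. By Chebyshev's inequality, $f$ takes values above $\kappa/2$ and below $-\kappa/2$. Also $2\lambda_1^2+l_1^2=\mbox{Var}\,Q-\sigma^2\ge c$. It follows that $|f'|\ge c$ on $\{|f|\le\kappa/4\}$. Indeed, for small $|\lambda_1|$ use $f'^2=l_1^2+4\lambda_1(f-f(0))$. Otherwise use $f'^2=4|\lambda_1||f-f_*|$, where the extreme value $f_*$ has modulus at least $\kappa/2$. Conditioning on $S$, we obtain $\PP\{|Q|\le y,|S|\le\kappa/8\}\le Cy$.

If $\sigma>0$, the remaining probability is at most
$$e^{-\kappa_0\kappa/(8\sigma)}\sum_\pm\E\big(e^{\pm\kappa_0S/\sigma}\I_{\{|Q|\le y\}}\big),$$
where $\kappa_0$ is a small constant. These tilts leave $\xi_1$ standard normal and independent of $S$. By Lemma \ref{Ltilt}, they change the standard deviation of $S$ and the moduli of its eigenvalues by factors of at most two. So (\ref{ess}) bounds the display by $Ce^{-c/\sigma}\sigma^{-2}\Gamma(y)\le C\Gamma(y)$.
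\fin

\begin{Lemm}\label{Lexp}
Let $Q^\circ\in\mathcal P_2$ and suppose that $N=(Q^\circ)^2+|\nabla Q^\circ|^2$ has all negative moments. There is $\rho\in\mathcal P_4$ such that
$$\lim_{y\downarrow0}(2y)^{-1}\E(F\I_{\{|Q^\circ|\le y\}})=\E(\rho F),\qquad F\in\mathcal P_4 .$$
If $Q^\circ$ takes both signs, then $\E\rho>0$, and otherwise $\rho=0$. Moreover, for each $k$, and for $Q,U\in\mathcal P_2$ with $\delta=\|Q-Q^\circ\|_2+\|U\|_2\to0$,
$$\E\big(|Q|\I_{\{Q(Q+U)<0\}}\big)=\tfrac12\E(\rho U^2)+o(1)\|U\|_2^2+O(\delta^k).$$
\end{Lemm}

\pf{Proof}
We use the following facts from Nualart (2006, Chs.~1 and 2). The space $\mathbb D^\infty$ of smooth functionals is an algebra. It contains $1/N$, because $N$ is smooth and has all negative moments. The adjoint $\dv$ of $\nabla$ is continuous from smooth vector fields to $\mathbb D^\infty$. On $\mathcal P_4$, the Sobolev norms of $\mathbb D^\infty$ are equivalent to the $L^2$ norm.

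Put $\Xi=\nabla Q^\circ/N$. Let $\varphi_y=\I_{[-y,y]}/(2y)$, with distribution function $\Phi_y$. For a nonzero $Q'\in\mathcal P_2$ define
$$\Upsilon(Q')=1-\{Q'Q^\circ+\langle\nabla Q',\nabla Q^\circ\rangle\}/N .$$
For $F\in\mathbb D^\infty$, integration by parts gives
$$\E\{F(1-\Upsilon(Q'))\varphi_y(Q')\}=\E\{\Phi_y(Q')\dv(F\Xi)\}+\E\{FN^{-1}Q^\circ Q'\varphi_y(Q')\}.$$
Now $Q'\ne0$ almost surely, and $Q'\varphi_y(Q')$ is bounded by $1/2$ and tends to zero. Therefore
\begin{equation}\label{ibp}
\lim_{y\downarrow0}\E\{F(1-\Upsilon(Q'))\varphi_y(Q')\}=\E\{\I_{\{Q'>0\}}\dv(F\Xi)\}.
\end{equation}
Since $\Upsilon(Q^\circ)=0$, the first limit in the lemma exists. It is a bounded linear functional on $\mathcal P_4$, which defines $\rho$.

If $Q^\circ$ has constant sign, then $\rho=0$, because divergences have mean zero. Otherwise write $Q^\circ=f(\xi_j)+S$, with $f$ nonconstant and $S$ independent of $\xi_j$. The variable $f(\xi_j)$ has a positive continuous density in the interior of its range. The variable $-S$ falls there with positive probability, since $Q^\circ$ takes both signs. Fatou's lemma gives $\E\rho>0$.

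For the expansion, let $Q_t=Q+tU$, $0\le t\le1$, which is nonzero for small $\delta$. The integral $\int_0^1tU^2\varphi_y(Q_t)\,dt$ is at most $|U|$, and it tends almost surely to $|Q|\I_{\{Q(Q+U)<0\}}$. Insert in it the identity
$$1=(1-\Upsilon_t)(1+\Upsilon_t+\dots+\Upsilon_t^{k-1})+\Upsilon_t^k,\qquad\Upsilon_t=\Upsilon(Q_t).$$
The variable $\Upsilon_t$ is affine in $t$ and is $O(\delta)$ in every Sobolev norm. So the last term contributes at most $\E\{|U|(|\Upsilon_0|+|\Upsilon_1|)^k\}=O(\delta^k)$ to the expectation, uniformly in $y$. By (\ref{ibp}) and dominated convergence, the other contribution tends to
$$\int_0^1t\,\E\big\{\I_{\{Q_t>0\}}\dv\big(U^2(1+\Upsilon_t+\dots+\Upsilon_t^{k-1})\Xi\big)\big\}\,dt .$$
The terms containing $\Upsilon_t$ are $O(\delta)\|U\|_2^2$. By Cauchy-Schwarz, replacing $Q_t$ by $Q^\circ$ in the indicator costs $o(1)\|U\|_2^2$. What remains is $\frac12\E(\rho U^2)$.
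\fin

\bigskip\noindent{\bf A.2 Proofs for Section 2}

\pf{Proof of Proposition \ref{Pest}}
Let $\Omega_n$ be the event that the class frequencies in both subsamples are within $n^{-1/4}$ of $p_0,p_1$. Hoeffding's inequality gives $\PP(\Omega_n^c)=O(1/n)$. The bound for $\hat\tau$ is the usual one for empirical moments. For the rest of the proof we condition on labels in $\Omega_n$.

{\it The noise.} Consider $k\ge6$ curves of class $i$, and let $\hat M(t)$ be the matrix inverted in $dA_i$. Let $\bar X(t)$ be their mean and $S(t)$ their sum of squared deviations. After division by $v_i$, the deviations form a time-changed Brownian motion in dimension $k-1$. Hence $S(t)>0$ for all $t>0$, almost surely. We have
$$\hat M^{-1}=k^{-1}(1,0)^\top(1,0)+S^{-1}(-\bar X,1)^\top(-\bar X,1).$$
At each $t$, the variable $S/(u_iv_i)$ is $\chi^2_{k-1}$ and is independent of $\bar X$. It follows that $\E\hat M^{-1}\preceq M_i^{-1}/(k-3)$ and $\|(\bar X^2+w)/S\|_2\le C/k$.

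Now $dA=\theta\,dt+d\mathcal N$, where the class $i$ part of the martingale increment $d\mathcal N$ has bracket $q\hat M^{-1}dt$. Let $t_I$ be the right end of a cell $I$, and let $f$ be deterministic with $\int_If^2=1$. It\^o's isometry and the Burkholder-Davis-Gundy inequality give
\begin{equation}\label{noise}
\mbox{Cov}\Big(\int_If\,d\mathcal N\Big)\preceq\frac{1+o(1)}n\int_If^2\Sigma_P,\qquad\E\Big|D(t_I)\int_If\,d\mathcal N\Big|^4\le\frac C{n^2}.
\end{equation}
Here $\Sigma_P$ is $\Sigma$ computed at $P$. For the second subsample, replace $n$ by $n/\ell$.

{\it Aggregation.} Let $\bar\theta$ be the coordinatewise projection of $\theta$ on $\mathbb V_I$ in each cell, and zero elsewhere. The difference $\hat\theta-\bar\theta$ has $O(\ell^5)$ coefficients. Conditioning on the first subsample, (\ref{noise}) and Minkowski's inequality give
\begin{equation}\label{agg}
(\E\|\hat\theta-\bar\theta\|_*^4)^{1/2}\le C\ell^6/n=o(\en^2).
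\end{equation}

{\it Comparison with linear filters.} On $I$, choose a vector polynomial $\varpi$ of degree at most $\lceil s\rceil$ as follows. The remainder $r=\theta-\varpi$ has mean zero, and $r^{(k)}$ takes equal values at the two ends of $I$ for each integer $0\le k<s$. These conditions form a triangular system with a unique solution. Put $r_{j\iota}=\int_Ie_{j\iota}r$.

Let $F_j$ be $4\times4$ matrices, equal to $F_J$ on each block $J$ and zero beyond the last block. For large $n$, the function $\varpi+\sum_JF_J\Pi_J(dA-\varpi\,dt)$ belongs to $\mathbb V_I^4$. Coordinatewise projection commutes with constant matrices. Hence, for every constant $H\succeq0$,
\begin{equation}\label{oracle}
\int_I|\theta-\bar\theta|_H^2\le\sum_{j,\iota}\Big|(\Id-F_j)r_{j\iota}-F_j\int_Ie_{j\iota}\,d\mathcal N\Big|_H^2 .
\end{equation}
In the Sobolev case, $r^{(s)}$ is $\theta^{(s)}$ minus its mean on $I$, and Parseval's identity gives
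\begin{equation}\label{pars}
\sum_{j,\iota}\omega_j^{2s}|r_{j\iota}|_H^2=\int_I|r^{(s)}|_H^2 .
\end{equation}
In the H\"older case, the periodic extension of $r^{(\lceil s\rceil-1)}$ has H\"older constant at most $4\|\theta\|_{C^s}$. By Jackson's theorem, $r$ is then uniformly within $C\omega_{j+1}^{-s}$ of a trigonometric polynomial of degree $j$, for each $j\ge0$. So $\sum_{\omega_j>x}\sum_\iota|r_{j\iota}|^2\le C|I|x^{-2s}$ for all $x>0$.

{\it The rate.} Let $1\le T\le n$ and $H=D(t_I)^2$. Take $F_J=\Id$ if $J$ contains an index with $\omega_j\le Tt_I^{-1/2}$, and $F_J=0$ otherwise. All such indices lie in some block, and at most $CT\int_It^{-1/2}dt$ coefficients are retained. The discarded ones contribute at most $CT^{-2s}\int_It^s|\theta^{(s)}|^2$ to (\ref{oracle}), or $CT^{-2s}|I|$ in the H\"older case.

Fix $0<\eta\le1$, take $T=(n/\sqrt\eta)^{1/(2s+1)}$, and sum over the cells that meet $[0,\eta]$. By (\ref{noise}), for large $n$,
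\begin{equation}\label{crude}
\Big\|\int_0^\eta|D(\theta-\bar\theta)|^2dt\Big\|_2\le C\Big(T^{-2s}+\frac{T\sqrt\eta}n+\frac1n\Big)\le C\eta^{\frac s{2s+1}}\en^2+\frac Cn,
\end{equation}
with $C$ independent of $\eta$. The case $\eta=1$ and (\ref{agg}) prove the second assertion.

Finally, $\theta-\bar\theta$ has mean zero on each cell, and cells have length at most $1/\ell$. For a test function $f$, uniform continuity gives $|\int f^\top(\theta-\bar\theta)|\le o(1)\|\theta-\bar\theta\|_*$. With (\ref{agg}), this proves the third assertion.
\fin

\pf{Proof of Proposition \ref{Pbounds}}
Since $\Ex\le1$, we may assume that $d$ is small. Write $h=(h_0^\top,h_1^\top)^\top$, $Q=\Lambda_P$ and $\tilde g=\I_{\{Q+U>0\}}$. By (\ref{Lam}),
$$U=\mathcal L_{\tilde\tau}-\mathcal L_\tau+V_h-K_h-\int\frac{(h_1^\top Z)^2-(h_0^\top Z)^2}{2q}\,dt,$$
where
$$V_h=\int\frac{h^\top\zeta}{\sqrt q}\,dW,\qquad K_h=\int\frac{(h_1^\top Z)(\theta_1-\theta_0)^\top Z}q\,dt .$$
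By (\ref{rep}), $X(t)/\sqrt{w(t)}$ is bounded in $L^4$ and is a locally Lipschitz function of $P$ in $L^4$, both uniformly in $t$. Thus $\Lambda_P\in\mathcal P_2$ and the bounded operators $V,K:\mathbb H\to\mathcal P_2$ are locally Lipschitz in $P$. Moreover,
\begin{equation}\label{U}
\|U\|_2\le Cd,\qquad\|U-V_h+K_h\|_2\le C(|\tilde\tau-\tau|+d^2).
\end{equation}

Let $\gamma(y)$ be $1$, $\sqrt y$, $y\log(2+1/y)$ or $y$, so that the bound to be proved is $Cd\gamma(d)$. We claim that $\{|Q|\le y\}$ has probability at most $C\gamma(y)$ under every tilt by an element of $\mathcal P_2$ of norm at most $\kappa_0$, where $\kappa_0>0$ depends on $\mathcal K$.

The first case is trivial. In the next three, compactness shows that $\|Q\|_2\ge c$, the hypotheses of Lemma \ref{Lball} c), or $\lambda_1\lambda_2\ge c$, respectively, hold uniformly on an $L^2$ neighbourhood of $\{\Lambda_P:P\in\mathcal K\}$. Lemmas \ref{Ltilt} and \ref{Lball} then give the claim. In the last case, $\phi$ is uniformly H\"older of some order $\nu\in(0,1]$. Proposition \ref{Pstruct} a) gives $|\lambda_2|\le C\Delta$ and $|\lambda_3|\ge c\Delta^{1+1/\nu}$. These bounds survive the tilt and imply $\Gamma(y)\le Cy$. The claim is proved.

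Put $y=Cd\ge\|U\|_2$, and assume $y\le\kappa_0/2$. If $\tilde g\ne g_P$, then $|Q|\le|U|$. Splitting (\ref{exc}) over the events $(k-1)y\le|U|<ky$, we get
$$\Ex_P(\tilde g)\le\sum_{k\ge1}ky\,e^{ky}e^{-\kappa_0(k-1)}\sum_\pm\E\big(e^{\pm\kappa_0U/y}\I_{\{|Q|\le ky\}}\big).$$
By the claim and $\gamma(ky)\le k\gamma(y)$, this is at most $Cy\gamma(y)$.
\fin

\pf{Proof of Proposition \ref{Pexp}}
By Proposition \ref{Pstruct} b), Lemma \ref{Lexp} applies to $Q^\circ=\Lambda_{P^\circ}$. It gives $B=p_0\E(\rho\,\zeta\zeta^\top)/(2q)$, and a) follows.

For b), let $Q$ and $U$ be as in the preceding proof. The event $\{Q(Q+U)<0\}$ has probability $o(1)$, and on it $\big||e^Q-1|-|Q|\big|\le U^2e^{|U|}$. So replacing $|e^Q-1|$ by $|Q|$ in (\ref{exc}) costs $o(1)d^2$. Lemma \ref{Lexp}, with $\delta\le Cn^{-\alpha}$ and $k\ge1/\alpha$, gives
$$\Ex_P(\tilde g)=\tfrac12p_0\E(\rho U^2)+o(1)d^2+O(1/n).$$
By (\ref{U}) and the equivalence of norms on $\mathcal P_2$, we may replace $U$ by $V_h$, and evaluate $p_0$, $V$ and $K$ at $P^\circ$. The error is at most $o(1)d^2+Cd(\|K_h\|_2+|\tilde\tau-\tau|)$.

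Let $V_h(t)$ be the integral $V_h$ taken up to time $t$. By martingale representation, $\rho=\E(\rho|\xi_0)+\int\dot\rho\,dW$ with $\int\|\dot\rho(t)\|_2^2dt<\infty$. It\^o's formula for $V_h^2$ and It\^o's isometry give
$$\tfrac12p_0\E(\rho V_h^2)=\|h\|_B^2+p_0\int_0^1(Dh)^\top\mathcal T_1h\,dt,$$
where
$$\mathcal T_1h(t)=q(t)^{-1/2}\,\E\{\dot\rho(t)V_h(t)D(t)^{-1}\zeta(t)\}.$$
By H\"older's inequality, $|\mathcal T_1h(t)|\le C\|\dot\rho(t)\|_2\|h\|_*$. By Cauchy-Schwarz, $|K_h|$ is at most $\|h\|_*$ times a fixed square integrable variable. An operator into an $L^2$ space with such a pointwise bound is Hilbert-Schmidt. So $\mathcal Th=(K_h,\mathcal T_1h)$ is compact, and b) follows.
\fin

\bigskip\noindent{\bf A.3 Proofs for Section 3}

\medskip
The next lemma turns an arbitrary rule into an estimator, with no loss in the constant. Write $P_h=(\tau^\circ,q^\circ,\theta^\circ+h)$.

\begin{Lemm}\label{Lred}
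Let $P^\circ$ be regular. Let $\mathcal H_n$ be finite-dimensional compact convex sets of continuous functions. Suppose that, uniformly on $\mathcal H_n$, we have $\|h\|_\infty\le n^{-\alpha}$, $\|h\|_*=O(\en)$ and $\int f^\top h=o(\en)$ for each test function $f$. Then every rule $g$ determines an $\hat h\in\mathcal H_n$ such that
$$\Ex_{P_h}(g)\ge\|h-\hat h\|_B^2-o(\en^2),$$
uniformly in $g$ and in $h\in\mathcal H_n$.
\end{Lemm}

\pf{Proof}
Let $\mu_i^h$ and $\mu_i^\circ$ be the class laws under $P_h$ and $P^\circ$, and let $g^\circ=g_{P^\circ}$. Under $\mu_i^\circ$, the variable $\log(d\mu_i^h/d\mu_i^\circ)$ is a sum of two elements of $\mathcal P_2$. The first is linear in $h$ and has norm $O(\en)$. The second has norm $O(\en^2)$. Hence $d\mu_i^h/d\mu_i^\circ-1$ equals the linear term up to $O(\en^2)$ in $L^2(\mu_i^\circ)$. In particular, $|\Ex_{P_h}(g)-\Ex_{P^\circ}(g)|\le C\en$. If $\Ex_{P^\circ}(g)>\sqrt{\en}$, any $\hat h$ therefore works.

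Otherwise $\mu_i^\circ\{g\ne g^\circ\}=o(1)$ uniformly, by (\ref{exc}) and because $\Lambda_{P^\circ}\ne0$ almost surely. We have
$$\Ex_{P_h}(g)=\Ex_{P_h}(g^\circ)+\int(g-g^\circ)\,(p_0\,d\mu_0^h-p_1\,d\mu_1^h).$$
The first term is $\|h\|_B^2+o(\en^2)$, by Proposition \ref{Pexp} and (\ref{weak}). By Cauchy-Schwarz, the second is an affine function of $h$ plus $o(\en^2)$. Thus $\Ex_{P_h}(g)=\Theta(h)+o(\en^2)$, where $\Theta(h)-\|h\|_B^2$ is affine.

Let $\hat h$ be the minimizer of $\Theta$ on $\mathcal H_n$ with least norm. It depends measurably on the coefficients of $\Theta$. Since $\mathcal H_n$ is convex, $\Theta(h)\ge\Theta(\hat h)+\|h-\hat h\|_B^2$. Since $\Ex_{P_{\hat h}}(g)\ge0$, we have $\Theta(\hat h)\ge-o(\en^2)$.
\fin

\pf{Proof of Theorem \ref{Tlocal}}
The upper bounds follow from Proposition \ref{Pest}, combined with Proposition \ref{Pbounds} at singular models and with (\ref{main}) at regular ones. The last assertion is (\ref{main}) with $B=0$.

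For the lower bounds, let $T=\lceil n^{1/(2s+1)}\rceil$ and fix a smooth nonzero $\chi\ge0$ supported in $(0,1/2)$. For $1\le j\le T$ put
$$f_j(t)=k_j\{\chi(Tt-j+1)-k_j'\chi(Tt-j+1/2)\},$$
where $k_j'\asymp1$ and $k_j\asymp\sqrt T$ are chosen so that $\int f_j/v_1^\circ=0$ and $\int f_j^2/q^\circ=1$. For $z\in[-1,1]^T$, let $h_z$ add $\kappa n^{-1/2}\sum_jz_jf_j$ to $a_1^\circ$. This changes only $m_1$. We have $\|h_z\|_{C^s}\le C\kappa$ and $\|h_z\|_\infty\le C\en$. So $P_{h_z}\in\mathcal U_n$ for small $\kappa$ and large $n$.

By the Varshamov-Gilbert bound, there are at least $2^{T/8}$ sign vectors with pairwise Hamming distances at least $T/8$. The Kullback divergences between the corresponding sample laws are at most $2\kappa^2T$. For small $\kappa$ and large $n$, Fano's lemma shows that every test among them has average error at least $1/2$. (See Tsybakov, 2009, Ch.~2, for both results.) It is therefore enough to prove, for two such vectors $z\ne z'$ and every rule $g$, that
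\begin{equation}\label{sep}
\Ex_{P_{h_z}}(g)+\Ex_{P_{h_{z'}}}(g)\ge c\,r_n .
\end{equation}

Let $P^\circ$ be regular and two-sided. Each $h_z/v_1^\circ$ has mean zero on the intervals $[(j-1)/T,j/T]$. So Lemma \ref{Lred} applies to $\{h_z:z\in[-1,1]^T\}$. The left side of (\ref{sep}) is then at least $\frac12\|h_z-h_{z'}\|_B^2-o(\en^2)\ge c\en^2$, because $B_{33}\ge c$.

Let $P^\circ$ be singular, and work under $\mu_1^\circ$, with its driving Brownian motion $W$. The variables $\xi_j=\int f_j(q^\circ)^{-1/2}dW$ are independent and standard normal. By (\ref{rep}) and $\int f_j/v_1^\circ=0$, they are independent of $(X(0),X(1))$. By (\ref{sing}), they are thus independent of $\Lambda=\Lambda_{P^\circ}$. Put $y=\kappa\sqrt{T/n}\asymp\en$. Then
$$\frac{p_1\,d\mu_1^{h_z}-p_0\,d\mu_0^\circ}{d\mu_1^\circ}=p_1(e^{S_z}-e^{-\Lambda}),\qquad S_z=\frac\kappa{\sqrt n}\sum_jz_j\xi_j-\frac{y^2}2 .$$
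The normal variables $S_z,S_{z'}$ have variance $y^2$ and correlation at most $3/4$. So $\{S_z>2y,\ S_{z'}<-2y\}$ has probability at least $c$. If moreover $|\Lambda|\le y$, the displayed densities for $z$ and $z'$ have opposite signs and modulus at least $cy$. On this event every rule disagrees with one of the two Bayes rules. Hence the left side of (\ref{sep}) is at least $cy\,\mu_1^\circ\{|\Lambda|\le y\}$.

The variables occurring in (\ref{sing}) have a positive continuous joint density. Computing lengths or areas near $(x_0,x_1)$, we find that this probability is at least a constant times $1$, $\sqrt y$, $y\log(1/y)$ and $y$ in the null, parabolic, hyperbolic and elliptic cases. This proves (\ref{sep}).
\fin

\pf{Proof of Theorem \ref{Texact}}

{\it The function $\psi$.} Problem (\ref{psi}) depends on $F$ through $B^{1/2}F$, which ranges over a compact set. So the minimum is attained. The problem is convex, and $F=\Id$ is strictly feasible. For a multiplier $S\succeq0$, the Lagrangian is minimized at $F=S(S+\Sigma)^{-1}$. Lagrange duality gives
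\begin{equation}\label{dual}
\psi(t,x)=\sup_{S\succ0}\big[\tr\{B(S^{-1}+\Sigma^{-1})^{-1}\}-x^{2s}\tr(GS)\big].
\end{equation}
Thus $\psi$ is lower semicontinuous on $(0,1]\times(0,\infty)$. It is also upper semicontinuous, because a minimizer becomes strictly feasible when moved slightly towards $\Id$.

The function $\psi$ is nonincreasing in $x$, and it tends to $\tr(B\Sigma)\le C$ as $x\downarrow0$. It vanishes for $x\ge x_*$, where $x_*$ is such that $B\preceq x_*^{2s}G$ on $[0,1]$. Hence $\Psi<\infty$, and $\Psi>0$ if and only if $B\not\equiv0$.

If $G=\Sigma^{-1}$, a change of coordinates gives $\Sigma=G=\Id$ and $B=\diag(\nu_k)$. The constraint implies $\sqrt{\nu_k}\,|1-F_{kk}|\le x^s$. So $\psi\ge\sum_k(\sqrt{\nu_k}-x^s)_+^2$, with equality for a diagonal $F$. Integration in $x$ gives (\ref{closed}).

\medskip
{\it Upper bound.} Since $G\succeq ct^s\,\Id$, Proposition \ref{Pest} applies on $\mathcal W_n$. By (\ref{main}) and (\ref{agg}), it is enough to bound $\E\|\theta-\bar\theta\|_B^2$ given labels in $\Omega_n$. Fix $\eta\in(0,1)$ and $T_0>0$, and put $T=T_0n^{1/(2s+1)}$. The interval $[0,\eta]$ is handled by (\ref{crude}).

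Consider the cells that meet $[\eta,1]$. On them we have, uniformly, $\Sigma_P\preceq(1+o(1))\Sigma(t_I)$ and $G(t_I)\preceq(1+o(1))G$. Replacing $B$ by $B(t_I)$ in the loss costs $o(\en^2)$. Use (\ref{oracle}) with $H=B(t_I)$, and let $F_J$ solve (\ref{psi}) at $(t_I,\min_{j\in J}\omega_j/T)$. Then
$$(\Id-F_j)^\top H(\Id-F_j)\preceq(\omega_j/T)^{2s}G(t_I)\quad\mbox{for all }j.$$
For large $n$ this includes the indices beyond the last block, where $\omega_j/T\ge x_*$.

By (\ref{pars}), the total squared bias is at most
$$T^{-2s}\sum_I\int_I|r^{(s)}|_{G(t_I)}^2\le T^{-2s}(R^2+o(1)).$$
Indeed, subtracting cell means does not increase the norm of $(\theta-\theta^\circ)^{(s)}$, while $\theta^{\circ(s)}$ minus its cell means tends to zero in $L^2$ on these cells.

By (\ref{noise}) and the monotonicity and continuity of $\psi$, the total variance is at most
$$\frac{2+o(1)}n\sum_I\sum_{j\ge1}\psi\Big(t_I,\frac{\omega_j}{\varrho T}\Big)\le\frac{(1+o(1))T}{\pi n}\sum_I|I|\int_0^\infty\psi(t_I,x)\,dx\le\frac Tn(\Psi+o(1)).$$
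Therefore
$$\limsup_n\en^{-2}\sup_{\mathcal W_n}\E\,\Ex_P(\hat g_n)\le R^2T_0^{-2s}+T_0\Psi+C\eta^{s/(2s+1)}.$$
Let $\eta\downarrow0$. The infimum over $T_0$ is $C^*$.

\medskip
{\it Lower bound.} We may assume $R,\Psi>0$. We combine Lemma \ref{Lred} with the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). Fix $0<\eta<\min(1,\Psi)$. Choose finitely many disjoint closed intervals $I\subset(0,1]$, not depending on $n$, and for each of them:
\begin{itemize}
\item a nonzero smooth function $0\le\chi_I\le1$ supported inside $I$;
\item constant matrices with $\mathcal J_I\succ\Sigma^{-1}$ and $G_I\succeq G$ on $I$;
\item a step function $S_I$ on $[0,x_*]$ with positive definite values.
\end{itemize}
Put
\begin{align*}
\Psi_1&=\frac1\pi\sum_I\int_I\int_0^{x_*}\chi_I^2(t)\tr\{B(t)(S_I(x)^{-1}+\mathcal J_I)^{-1}\}\,dx\,dt,\\
\Psi_2&=\frac1\pi\sum_I|I|\int_0^{x_*}x^{2s}\tr\{G_IS_I(x)\}\,dx .
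\end{align*}
We can arrange that $\Psi_1-\Psi_2\ge\Psi-\eta$. To see this, note that a near maximizer in (\ref{dual}) remains one in a neighbourhood of $(t,x)$, since $\psi$ is continuous. For small $\delta$, divide $[\delta,1]\times[\delta,x_*]$ by a fine grid and use one near maximizer on each rectangle. Put $S_I=\delta\,\Id$ for $x<\delta$. Then take $\mathcal J_I$ and $G_I$ close to $\Sigma^{-1}$ and $G$, and take $\chi_I$ close to $1$ in $L^2(I)$.

Let $T=\{(1-\eta)nR^2/\Psi_2\}^{1/(2s+1)}$. Define $\omega_j$ and $e_{j\iota}$ on each $I$ as before, and consider the random function
$$h=\sum_I\chi_Iy_I,\qquad y_I=\sum_{\omega_j\le x_*T}\sum_\iota\vartheta_{Ij\iota}e_{j\iota},\qquad\vartheta_{Ij\iota}=n^{-1/2}S_I(\omega_j/T)^{1/2}z_{Ij\iota}.$$
The coordinates of the vectors $z_{Ij\iota}$ are independent. Their common density is $C^1$, symmetric and supported on a compact interval, with variance $1$ and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density has these properties.

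Let $\mathcal H_n$ be the range of $h$. On it, $\|h\|_*^2\le CT/n$ and $\|h\|_\infty\le CT/\sqrt n=o(n^{-\alpha})$. For a test function $f$, the Fourier coefficients of $\chi_If$ are square summable. So the moduli of the first $O(T)$ of them add up to $o(\sqrt T)$, and $\int f^\top h=o(\en)$. Thus Lemma \ref{Lred} applies.

By Leibniz's rule, $h^{(s)}-\sum_I\chi_Iy_I^{(s)}$ has $L^2$ norm $O(1/T)$. The variable $\sum_I\int_I|y_I^{(s)}|_{G_I}^2$ is a sum of $O(T)$ independent terms of size $O(1/T)$. Its mean is $(1+o(1))T^{2s+1}\Psi_2/n\to(1-\eta)R^2$. Hence $P_h\in\mathcal W_n$ with prior probability tending to one. Since $\|h-\hat h\|_B^2\le C\en^2$ always, every $g_n$ satisfies
$$\sup_{\mathcal W_n}\E\,\Ex_P(g_n)\ge\E\|h-\hat h\|_B^2-o(\en^2).$$
The last expectation is over both the prior and the sample.

Let $\hat\vartheta$ be the coefficient vector of $\hat h$. The van Trees inequality (van Trees, 1968; Gill and Levit, 1995) states that
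$$\E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^\top\succeq(\E\,\mathcal I_n(\vartheta)+\mathcal I_0)^{-1},$$
where $\mathcal I_n$ and $\mathcal I_0$ are the information matrices of the sample and of the prior. It applies because the log-likelihood is quadratic in $\vartheta$, with centered score and continuous information, and the prior is $C^1$ with compact support and finite information.

For large $n$ we have $\Sigma_{P_h}^{-1}\preceq\mathcal J_I$ on $I$. Since $\chi_I\le1$, this gives $\mathcal I_n\preceq n\diag(\mathcal J_I)$, with one block for each $(I,j,\iota)$. Also $\mathcal I_0\preceq(1+\eta)n\diag(S_I(\omega_j/T)^{-1})$. Take the trace against the Gram matrix of $\|\cdot\|_B^2$, and use $e_{j1}^2+e_{j2}^2=2/|I|$. We obtain
\begin{align*}
\E\|h-\hat h\|_B^2&\ge\frac1{(1+\eta)n}\sum_I\sum_{\omega_j\le x_*T}\frac2{|I|}\int_I\chi_I^2\tr\{B(S_I(\omega_j/T)^{-1}+\mathcal J_I)^{-1}\}\,dt\\
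&=\frac{T(\Psi_1+o(1))}{(1+\eta)n}.
\end{align*}
Finally, $T\Psi_1/n=\en^2\{(1-\eta)R^2\}^{1/(2s+1)}\Psi_1\Psi_2^{-1/(2s+1)}$, and
$$\Psi_1\Psi_2^{-\frac1{2s+1}}\ge\min_{x>0}\,(\Psi-\eta+x)\,x^{-\frac1{2s+1}}=(2s+1)\Big(\frac{\Psi-\eta}{2s}\Big)^{\frac{2s}{2s+1}}.$$
Letting $\eta\downarrow0$ gives the lower bound $C^*$.
\fin

\bigskip\noindent{\bf\large References}

\begin{list}{}{\leftmargin=5mm \itemindent=-5mm \itemsep=0mm}
\item Aalen, O.O. (1980). A model for nonparametric regression analysis of counting processes. {\it Lecture Notes in Statistics} {\bf 2}, 1--25. Springer.
\item Audibert, J.-Y. and Tsybakov, A.B. (2007). Fast learning rates for plug-in classifiers. {\it Ann. Statist.} {\bf 35}, 608--633.
\item Ba\'{\i}llo, A., Cuesta-Albertos, J.A. and Cuevas, A. (2010). Supervised classification for a family of Gaussian functional models. arXiv:1004.5031.
\item Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. {\it Math. Methods Statist.} {\bf 4}, 259--273.
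\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Math. Res. Lett.} {\bf 8}, 233--248.
\item Efromovich, S. and Pinsker, M.S. (1984). A learning algorithm for nonparametric filtering. {\it Autom. Remote Control} {\bf 45}, 1434--1440.
\item Ella-Mintsa, E.M. (2026). Minimax convergence rates of a binary plug-in type classification procedure for time-homogeneous SDE paths under low-noise conditions. arXiv:2603.00827.
\item Eubank, R.L. and Speckman, P. (1990). Curve fitting by polynomial-trigonometric regression. {\it Biometrika} {\bf 77}, 1--9.
\item Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. {\it Bernoulli} {\bf 26}, 1797--1831.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
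\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.
\item Karandikar, R.L. (1995). On pathwise stochastic integration. {\it Stochastic Process. Appl.} {\bf 57}, 11--18.
\item Liptser, R.S. and Shiryaev, A.N. (2001). {\it Statistics of Random Processes I}, 2nd edition. Springer.
\item Meng, S. and Rei\ss, M. (2026). Fast rates for the classification of Ornstein-Uhlenbeck paths. arXiv:2610.39726.
\item Nemirovski, A. (2000). Topics in non-parametric statistics. {\it Lecture Notes in Mathematics} {\bf 1738}, 85--277. Springer.
\item Nualart, D. (2006). {\it The Malliavin Calculus and Related Topics}, 2nd edition. Springer.
\item Petrov, V.V. (1995). {\it Limit Theorems of Probability Theory}. Oxford University Press.
\item Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Probl. Inf. Transm.} {\bf 16}, 120--133.
\item Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
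\item van Trees, H.L. (1968). {\it Detection, Estimation, and Modulation Theory, Part I}. Wiley.
\item Wang, S., Shang, Z., Cao, G. and Liu, J.S. (2021). Optimal classification for functional data. arXiv:2103.00569.
\end{list}

\end{document}
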